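\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{conjecture}{Conjecture}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{\mathtt{T}}

\begin{document}

\title{A short proof of a conjecture in second-order\\ optimality conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andreani, Mart\'{\i}nez and Schuverdt conjectured that the weak second-order optimality condition holds at a local minimizer if the Mangasarian-Fromovitz Constraint Qualification is satisfied and the rank of the Jacobian of the active constraints grows by at most one nearby. Behling, Haeser, Ramos and Viana proved this for Jacobians with a smooth singular value decomposition, and Mascarenhas proved it in general. Both proofs reduce the Hessians of the Lagrangian to a one-parameter family and then apply a theorem of the alternative for two quadratic forms. We give a short proof of the full conjecture that needs neither step: the multiplier is obtained by minimizing a sum of exponentials. The same argument gives a sharp bound on the number of negative eigenvalues when the rank grows by more than one.
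\end{abstract}

\noindent {\bf Keywords:} Nonlinear optimization, Constraint qualifications, Second-order optimality conditions, Exponential smoothing.

\noindent {\bf AMS Classification:} 90C46, 90C30

\section{Introduction}

This paper is about second-order necessary conditions in which one Lagrange multiplier serves for all directions. These are the conditions relevant to algorithms, which keep only one multiplier estimate at a time. When the gradients of the active constraints are linearly dependent there may be many multipliers, and the difficulty is to select a suitable one.

We study the problem
\begin{equation}
\label{problem}
\mbox{minimize } f(x) \quad \mbox{subject to}\quad h(x)=0,\quad g(x)\leq 0,
\end{equation}
where $f:\R^n\to\R$, $h:\R^n\to\R^m$ and $g:\R^n\to\R^p$ are of class $C^2$. Given a feasible point $x^*$, let $J(x)$ be the Jacobian matrix, at $x$, of $h$ and of those $g_j$ that are active at $x^*$. The Mangasarian-Fromovitz Constraint Qualification (MFCQ) at $x^*$ asks that the gradients $\nabla h_i(x^*)$ be linearly independent, and that some vector orthogonal to them have negative inner product with every active $\nabla g_j(x^*)$. Andreani, Mart\'{\i}nez and Schuverdt \cite[Section 5]{ams} proposed the following.

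\begin{conjecture}
Suppose that MFCQ holds at a local minimizer $x^*$ of \eqref{problem}, and that $\operatorname{rank}J(x)\leq\operatorname{rank}J(x^*)+1$ for all $x$ near $x^*$. Then, for some Lagrange multiplier, the Hessian of the Lagrangian at $x^*$ is positive semidefinite on the kernel of $J(x^*)$.
\end{conjecture}

The main theorem of Behling, Haeser, Ramos and Viana \cite[Theorem 3.2]{bhrv} is this statement with the extra hypothesis that $J(x)$ has a differentiable singular value decomposition. Haeser \cite{haeser} treated a class of quadratically constrained problems, and Mascarenhas \cite{masc} settled the general case. Recently, Andreani, Haeser, da Rosa and Silveira \cite{ahrs} weakened the constraint qualification by a reduction to the MFCQ case. They also mention a direct proof of the Conjecture (Theorem 7.1 of their reference 23). We have not seen that text, so our comparisons are with \cite{bhrv,haeser,masc}.

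Our contribution is a simpler proof of the full Conjecture, and hence of \cite[Theorem 3.2]{bhrv}. We minimize one explicit smooth function on the kernel of $J(x^*)$ and use its first and second derivatives at the minimizer. We need no matrix decomposition, change of variables, structure theorem for the Hessians, or convexity theorem for quadratic forms.

Section \ref{sec:soc} fixes the notation and recalls the classical condition from which the earlier proofs and ours start. Section \ref{sec:conj} contains the proof and an extension. Section \ref{sec:final} has some closing comments.

\section{Second-order optimality conditions}
\label{sec:soc}

Throughout, $x^*$ is a local minimizer of \eqref{problem} that satisfies MFCQ. Inactive inequalities have zero multipliers and do not affect local minimality, so we discard them. Thus $c:=(h,g)$ vanishes at $x^*$, and $J$ is the Jacobian of $c$. Let $\Omega$ be the feasible set and $Y:=\R^m\times\R^p_+$. The Lagrangian and its Hessian at $x^*$ are
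$$L(x,y):=f(x)+y^\T c(x),\qquad H(y):=\nabla^2_{xx}L(x^*,y).$$
Note that $H$ is affine in $y$. The set of Lagrange multipliers and the critical subspace are
$$\Lambda:=\{y\in Y:\nabla_xL(x^*,y)=0\},\qquad S:=\operatorname{Ker}J(x^*).$$

\begin{definition}
The {\it weak second-order optimality condition} (WSOC) holds at $x^*$ if $H(y)$ is positive semidefinite on $S$ for some $y\in\Lambda$.
\end{definition}

MFCQ alone does not imply WSOC \cite{aru,ani}. It does give the following textbook result \cite{gauvin,bental,bs}, in which the multiplier depends on the direction and the rank plays no role.

\begin{theorem}
\label{classical}
The set $\Lambda$ is a non-empty bounded polyhedron, and for each $d\in S$ there is $y\in\Lambda$ with $d^\T H(y)d\geq0$.
\end{theorem}

The papers \cite{bhrv,haeser,masc} quote this result, and a reader who knows it may go on to Section \ref{sec:conj}. For completeness we derive it from the first-order Fritz John condition \cite{mf}: if $\bar x$ locally minimizes a $C^1$ function $F$ on $\Omega$, then some non-zero $(y_0,y)\in\R_+\times Y$ satisfies $y_0\nabla F(\bar x)+J(\bar x)^\T y=0$ and $y^\T c(\bar x)=0$.

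\begin{proof}
By MFCQ, $J(x^*)^\T y\neq0$ for every unit vector $y\in Y$. By compactness, there is $\gamma>0$ such that
\begin{equation}
\label{bound}
\|y\|\leq\gamma\|J(x)^\T y\|\quad\mbox{for all $y\in Y$ and all $x$ near $x^*$}.
\end{equation}
In particular, the polyhedron $\Lambda$ is bounded.

Fix $d\in S$ and a closed ball $B$ centered at $x^*$ such that $f\geq f(x^*)$ on $\Omega\cap B$. For $t>0$, put $z_t:=x^*+td$ and let $x_t$ minimize $f(x)+\|x-z_t\|^2/(2\sqrt t)$ on $\Omega\cap B$. Comparison with $x^*$ gives $\|x_t-z_t\|\leq t\|d\|$, so $x_t\to x^*$ as $t\downarrow0$. For small $t$ the Fritz John condition holds at $x_t$, with $y_0\neq0$ by \eqref{bound}. Hence there is $y_t\in Y$ with
$$L(x_t,y_t)=f(x_t),\qquad \nabla_xL(x_t,y_t)=(z_t-x_t)/\sqrt t\to0.$$
By \eqref{bound} the $y_t$ are bounded, so along a sequence $t\downarrow0$ they converge to some $y\in\Lambda$. Since $\nabla_xL(x^*,y_t)^\T d=(y_t-y)^\T J(x^*)d=0$, Taylor expansions at $x_t$ and at $x^*$ give, respectively,
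\begin{align*}
L(z_t,y_t)&=f(x_t)+\big(t^{-1/2}+O(1)\big)\|z_t-x_t\|^2,\\
L(z_t,y_t)&=f(x^*)+\tfrac12t^2\,d^\T H(y)d+o(t^2).
\end{align*}
For small $t$ the first expression is at least $f(x^*)$. Therefore $d^\T H(y)d\geq0$.
\end{proof}

\section{The conjecture}
\label{sec:conj}

We first recall how the earlier proofs pass from Theorem \ref{classical} to WSOC. Following Baccari and Trad \cite{bt}, they rely on a form of Yuan's Lemma \cite{yuan}: if the maximum of two quadratic forms is non-negative, then so is one of their convex combinations. To apply it, they show that the forms $H(y)$, $y\in\Lambda$, restricted to $S$, lie on a line. In \cite{bhrv} this comes from differentiating the singular value decomposition. In \cite{masc} the problem is first brought to a canonical form by a diffeomorphism, under which the optimality conditions are shown to be invariant. An induction then shows that symmetric matrices which send each vector to parallel vectors are multiples of one matrix (see also \cite{haeser}). Finally, the required form of Yuan's Lemma is derived from Dines' convexity theorem \cite{dines}.

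The proof below instead constructs a Hessian that has a null direction $d$ in $S$. It is then enough to check semidefiniteness on one hyperplane of $S$ that misses $d$, and the rank assumption supplies that hyperplane.

Several devices are borrowed. Minimizing a sum of exponentials to produce convex weights is a known way of proving Gordan's theorem, going back to Hiriart-Urruty; see \cite[Section 2.2]{bl}. The vertices of $\Lambda$ are used in \cite{haeser}, and the kernels of $J$ at nearby points in \cite{ams}. Perturbing by a multiple of the identity and testing the rank along a ray both appear in \cite{masc}.

\begin{theorem}
\label{main}
Let $x^*$ be a local minimizer of \eqref{problem} at which MFCQ holds. If $\operatorname{rank}J(x)\leq\operatorname{rank}J(x^*)+1$ for all $x$ near $x^*$, then WSOC holds at $x^*$.
\end{theorem}

\begin{proof}
Since $\Lambda$ is compact, it suffices to find, for each $\varepsilon>0$, some $y_\varepsilon\in\Lambda$ such that $H(y_\varepsilon)+\varepsilon I$ is positive semidefinite on $S$.

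\medskip
\noindent{\it The multiplier.}
Let $y^1,\dots,y^N$ be the vertices of $\Lambda$ and $A_i:=H(y^i)+\varepsilon I$. By Theorem \ref{classical},
\begin{equation}
\label{growth}
\max_i v^\T A_iv\geq\varepsilon\|v\|^2\quad\mbox{for all } v\in S.
\end{equation}
Hence $\varphi(v):=\sum_i\exp(\frac12v^\T A_iv)$ is coercive on $S$, and attains its minimum over $S$ at some $d$. The weights $w_i:=\exp(\frac12d^\T A_id)/\varphi(d)$ are positive and add up to one. Set
$$y_\varepsilon:=\sum_iw_iy^i\in\Lambda,\qquad A:=\sum_iw_iA_i=H(y_\varepsilon)+\varepsilon I.$$
For $u\in S$, the function $t\mapsto\varphi(d+tu)/\varphi(d)$ is minimal at $t=0$. Its first two derivatives there give
\begin{equation}
\label{opt}
u^\T Ad=0\quad\mbox{and}\quad u^\T Au+\sum_iw_i(u^\T A_id)^2\geq0\qquad\mbox{for all } u\in S.
\end{equation}
If $d=0$ we are done, so assume $d\neq0$.

\medskip
\noindent{\it The hyperplane.}
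Let $x^k:=x^*+d/k$. By the rank assumption, for large $k$ there is a matrix $Z_k$ with $\dim S-1$ orthonormal columns such that $J(x^k)Z_k=0$. Along a subsequence $Z_k\to Z$, and the columns of $Z$ span a subspace $W\subset S$ of dimension $\dim S-1$. (If $\dim S=1$, then $W=\{0\}$.) Since $\nabla_xL(x^*,y^i)=0$,
$$Z^\T H(y^i)d=\lim_k\,kZ_k^\T\nabla_xL(x^k,y^i)=\lim_k\,kZ_k^\T\nabla f(x^k),$$
and the right-hand side does not depend on $i$. So, for $u\in W$, the numbers $u^\T A_id$ are all equal. Their weighted mean is $u^\T Ad=0$, whence
\begin{equation}
\label{vanish}
u^\T A_id=0\quad\mbox{for all $u\in W$ and all $i$}.
\end{equation}

\medskip
\noindent{\it Conclusion.}
By \eqref{growth} and \eqref{vanish}, $d\notin W$. Thus every vector of $S$ has the form $u+td$ with $u\in W$ and $t\in\R$. By \eqref{opt} and \eqref{vanish},
\[
(u+td)^\T A(u+td)=u^\T Au\geq0.\qedhere
\]
\end{proof}

The rank assumption entered only through the dimension of $W$. The same proof therefore covers an arbitrary increase of the rank, when the Hessians need no longer lie on a line.

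\begin{theorem}
\label{index}
Let $x^*$ be a local minimizer of \eqref{problem} at which MFCQ holds, and let $\ell\geq1$ be an integer. If $\operatorname{rank}J(x)\leq\operatorname{rank}J(x^*)+\ell$ for all $x$ near $x^*$, then for some $y\in\Lambda$ the quadratic form $H(y)$ restricted to $S$ has at most $\ell-1$ negative eigenvalues.
\end{theorem}

\begin{proof}
We may assume $\dim S\geq\ell$. Repeat the previous proof with $\dim S-\ell$ columns in $Z_k$. Then $A$ is positive semidefinite on $S$ if $d=0$, and otherwise on $W\oplus\R d$, which has codimension $\ell-1$ in $S$. So $H(y_\varepsilon)+\varepsilon I$ has at most $\ell-1$ negative eigenvalues on $S$. By continuity of the eigenvalues, the same is true of $H(y)$ for any limit point $y$ of $y_\varepsilon$ as $\varepsilon\downarrow0$.
\end{proof}

Bounds of this type in terms of the number of constraints are due to Arutyunov \cite{aru}. The next example, modeled on those of \cite{aru,ani}, shows that $\ell-1$ cannot be lowered.

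\begin{example}
By compactness of the sphere, there are unit vectors $a_1,\dots,a_p\in\R^\ell$ such that $\max_j(a_j^\T x)^2\geq\frac23\|x\|^2$ for all $x\in\R^\ell$. Hence the origin of $\R^\ell\times\R$ solves
$$\begin{array}{ll}
\mbox{Minimize }&z,\\
\mbox{subject to }&(a_j^\T x)^2-\frac23\|x\|^2-z\leq0,\quad j=1,\dots,p.
\end{array}$$
MFCQ holds, and the Jacobian has rank $1$ at the origin and at most $\ell+1$ everywhere. Here $S=\R^\ell\times\{0\}$, the set $\Lambda$ is the unit simplex, and $H(y)$ restricted to $S$ is $2(\sum_jy_ja_ja_j^\T-\frac23I)$. The matrix $\sum_jy_ja_ja_j^\T$ is positive semidefinite with trace one, so at most one of its eigenvalues reaches $\frac23$. Every multiplier therefore gives at least $\ell-1$ negative eigenvalues.
\end{example}

\section{Final remarks}
\label{sec:final}

Yuan's Lemma is itself a special case of Theorem \ref{main}: minimize $z$ subject to $x^\T Px\leq z$ and $x^\T Qx\leq z$, where the rank is one at the origin and never exceeds two. Any proof of the Conjecture must therefore either quote a result of that strength or prove one. The argument above proves it, and the only extra work needed for the general case is the limit that defines $W$.

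We also note that the rank was examined only at the points $x^*+d/k$ with $d\in S$. Theorems \ref{main} and \ref{index} thus remain true when the rank bound is assumed only at the points of the affine subspace $x^*+S$ that are near $x^*$.

\end{document}
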